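# The Optimal Order of Multiplier Iterations for Degenerate Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order multiplier iteration has order two at a nondegenerate solution when the Hessians of the data are Lipschitz continuous. We determine the best possible order without nondegeneracy. We consider convex programs with locally Lipschitz Hessians, a nonempty bounded solution set, and at least one Lagrange multiplier, together with a class of nonlinear Lagrangians with fixed penalty parameter. Suppose that the nonlinear Lagrangian at the limiting multiplier grows at least like the $p$th power of the distance to the solution set, $p\ge2$. Then a safeguarded Newton multiplier iteration has Q-order $\min\{2,(p+1)/(p-1)\}$ per minimization of the Lagrangian. The method converges from every starting point and does not use $p$. It needs no constraint qualification, strict complementarity, or uniqueness. No deterministic rule with bounded penalty parameters that sees the data only near the computed minimizers has a higher order on this class. Thus order two can be guaranteed exactly when $p\le3$.

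## 1. Introduction

The multiplier methods of Hestenes [1] and Powell [2] replace a constrained problem by a sequence of unconstrained ones. With a fixed penalty parameter, the first-order update is in general no faster than linear. Superlinear rates are obtained by sending the parameter to infinity [3, 4]. Bertsekas [5, 6] showed that Newton's method on the dual function gives order two with the parameter fixed.

We study the problem
$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\ge0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n. \tag{INP}$$
Nonlinear Lagrangians for (INP) rescale each constraint by a smooth concave function $\psi$; see Polyak and Teboulle [7]. Ren [8] considered the Newton multiplier iteration for such Lagrangians and stated that it has order two if the Hessians are Lipschitz continuous. That paper assumes strict complementarity, linear independence of the active gradients, and second-order sufficiency.

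Some of these assumptions have been relaxed. For the quadratic augmented Lagrangian, Chen, Zhu, and Zhao [9] removed strict complementarity, keeping linear independence and a strong second-order condition. Stabilized Newton methods dispense with linear independence but keep second-order sufficiency [10]. Lee and Wright [11] obtain superlinear convergence of Newton-like methods under Hölderian error bounds, with restrictions on the exponent. To our knowledge, the attainable order of a multiplier iteration without second-order sufficiency has not been determined.

This paper determines it for convex problems. Fix $k>0$ and put
$$g_i(x)=k^{-1}\psi(kf_i(x)),\qquad P(x)=\sum_{i=1}^m\max\{0,-f_i(x)\}^3,$$
$$H(x,u)=f_0(x)+P(x)-\sum_{i=1}^m u_ig_i(x). \tag{1}$$
This is the Lagrangian of [8] for the equivalent objective $f_0+P$. The cubic term, which goes back to the smooth penalties in [6, Chapter 5], keeps a constraint visible when its multiplier is zero.

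Assume that the Hessians are locally Lipschitz, that the solution set $X^*$ is nonempty and bounded, and that a multiplier exists. Suppose that $H(\cdot,\bar u)$ grows at least like $\operatorname{dist}(\cdot,X^*)^p$ at the limiting multiplier $\bar u$. The answer is
$$\kappa(p)=\min\Big\{2,\frac{p+1}{p-1}\Big\}. \tag{2}$$

Theorem 5 shows that the Newton multiplier iteration, with truncated inverses and a safeguard, attains Q-order $\kappa(p)$. This gives order two for linear and convex quadratic programs, order $5/3$ for convex quartic objectives with linear constraints, and some order above one for analytic data (Corollary 6).

Theorem 8 shows that no deterministic multiplier rule with bounded penalty parameters and local information does better on the class of problems with exponent $p$. For $p\ge3$ this remains true if the rule may inspect the data at a fixed number of additional points per iteration.

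Orders are measured per minimization of $H$. We make no claim about the work inside these minimizations, or about nonconvex problems.

The exponent can be seen in the example $f_0=x+x^2/(2(1+y))+|y|^p$, $f_1=x$, near the origin, with $p\ge3$. A multiplier error $e$ produces a constraint value $x$ of size $e$. The resulting force in the flat direction $y$ has size only $e^2$. Hence $y$ moves by about $e^{2/(p-1)}$, and the curvature seen by Newton's method changes by the same amount.

The use of Lipschitz Hessians to control flat directions is due to Kiselman [12]. He proved that the shadow of a convex body in $\mathbb R^3$ with such a boundary is twice differentiable, although it need not be $C^2$; see Sedykh [13] for what fails in higher dimensions. Our safeguard combines a projection step of Solodov–Svaiter type [14] with the identification idea of Facchinei, Fischer, and Kanzow [15]. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [16].

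Norms are Euclidean. We write $f=(f_1,\dots,f_m)^T$ and $g=(g_1,\dots,g_m)^T$, and $\nabla g$ is the matrix with columns $\nabla g_i$. The letters $c,C$ denote positive constants that may change from line to line. A convergent sequence $u^s\to\bar u$ has Q-order $\kappa$ if $|u^{s+1}-\bar u|\le C|u^s-\bar u|^\kappa$ for large $s$.

## 2. Preliminaries

Let $L(x,u)=f_0(x)-u^Tf(x)$. We use the following assumptions.

(a) The functions $f_0,-f_1,\dots,-f_m$ are convex and $C^2$ on $\mathbb R^n$, with locally Lipschitz Hessians.

(b) The solution set $X^*$ is nonempty and bounded. The optimal value is $f^*$.

(c) The set $U^*$ of Kuhn–Tucker multipliers is nonempty.

By convexity, $U^*$ is the same at every solution. The function $\psi$ satisfies:

(H1) $\psi\in C^2(\mathbb R)$, $\psi''$ is locally Lipschitz, $\psi(0)=0$, and $\psi'(0)=1$;

(H2) $\psi'>0$ and $\psi''<0$;

(H3) $\psi'(t)\to0$ as $t\to+\infty$.

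Examples are $1-e^{-t}$, and the functions $\log(1+t)$ and $t/(1+t)$ continued quadratically to the left of $-1/2$. Assumptions (a)–(c) and (H1)–(H3) hold throughout Sections 2 and 3.

The functions $f_0+P$ and $-g_i$ are convex with locally Lipschitz Hessians. On bounded sets,
$$f_i-g_i\ge cf_i^2,\qquad |g_i|\le C|f_i|. \tag{3}$$
Our residual is the gap between the two Lagrangians:
$$\sigma(x,u)=H(x,u)-L(x,u)=P(x)+u^T(f(x)-g(x))\ge0\qquad(u\ge0).$$
If $\sigma(x,u)=0$, then $x$ is feasible, $u_if_i(x)=0$ for all $i$, and $\nabla_xH=\nabla_xL$. So $\sigma=0$ and $\nabla_xH=0$ together are the Kuhn–Tucker conditions.

For $\bar u\in U^*$ and $p\ge2$, the growth condition is
$$L(x,\bar u)-f^*+\sum_{i:\bar u_i>0}f_i(x)^2+P(x)\ge c\operatorname{dist}(x,X^*)^p\quad\text{for $x$ near }X^*. \tag{G$_p$}$$
By (3), it implies $H(x,\bar u)-f^*\ge c\operatorname{dist}(x,X^*)^p$ near $X^*$. The converse also holds, since $f_i-g_i\le Cf_i^2$ on bounded sets.

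**Lemma 1.** *(i) If $u^*\in U^*$, then $H(x,u^*)\ge f^*+\sigma(x,u^*)$. The minimum of $H(\cdot,u^*)$ is $f^*$ and is attained exactly on $X^*$.*

*(ii) If $V\subset\mathbb R^m_+$ is bounded, then so is the set of $x$ with $H(x,u)\le f^*+1$ for some $u\in V$. In particular, $H(\cdot,u)$ attains its minimum for every $u\ge0$.*

*Proof.* (i) The inequality follows from $L(\cdot,u^*)\ge f^*$. Moreover, $H(x,u^*)=f^*$ means that $\sigma(x,u^*)=0$ and $L(x,u^*)=f^*$, which is equivalent to $x\in X^*$.

(ii) Let $x^*\in X^*$. Then $H(x^*,u)\le f^*$ for all $u\ge0$. If the set were unbounded, convexity and compactness would give $u\ge0$ and $w\ne0$ with $H(x^*+tw,u)\le f^*+1$ for all $t\ge0$.

If some $f_i$ becomes negative on this ray, then $P$ grows cubically along it. The convex function $f_0-u^Tg$ has an affine minorant, so this is impossible. Thus the ray is feasible. Since $X^*$ is bounded, $f_0$ grows at least linearly along the ray, whereas $u^Tg=o(t)$ by (H3) and the concavity of the $f_i$. This is again a contradiction. ∎

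Fix $x^*\in X^*$ and put $R=1+\max_{x\in X^*}|x|$. Minimizations will be inexact, with the test
$$(1+|x|)\,|\nabla_xH(x,u)|\le\eta\min\{1,\sigma(x,u)\}. \tag{4}$$
Every exact minimizer passes this test. Call $(x,u)$, with $u\ge0$, *admissible* if (4) holds with $\eta=1/(2R)$. For an admissible pair, convexity gives
$$H(x,u)\le H(y,u)+\tfrac12\min\{1,\sigma(x,u)\}\qquad\text{whenever }|y|\le R. \tag{5}$$

**Lemma 2.** *Let $(x,u)$ be admissible, $\sigma=\sigma(x,u)$, and $u^*\in U^*$. Then*
$$f(x)^T(u-u^*)\ge\sigma/2. \tag{6}$$
*If $u$ ranges over a bounded set, then so does $x$, and*
$$c\big(u^Tg(x^*)+|\nabla_xH(x^*,u)|^2\big)\le g(x)^T(u-u^*)+\sigma/2, \tag{7}$$
$$\operatorname{dist}(u,U^*)\le C\sigma^{1/3}. \tag{8}$$

*Proof.* Taking $y=x^*$ in (5) gives $L(x,u)+\sigma\le f^*+\sigma/2\le L(x,u^*)+\sigma/2$, which is (6). It also gives $H(x,u)\le f^*+1$, so Lemma 1 bounds $x$.

Next take $y=x^*-t\nabla_xH(x^*,u)$ with a small fixed $t>0$. Then $|y|\le R$ and
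$$H(y,u)\le f^*-u^Tg(x^*)-\tfrac t2|\nabla_xH(x^*,u)|^2.$$
Combining this with (5) and $f^*\le H(x,u^*)=H(x,u)+g(x)^T(u-u^*)$ proves (7).

The set $U^*=\{u\ge0:\nabla_xH(x^*,u)=0,\ u^Tg(x^*)=0\}$ is a polyhedron. By Hoffman's bound [17], the left side of (7) is at least $cd^2$, where $d=\operatorname{dist}(u,U^*)$. Let $u^*$ be the nearest multiplier to $u$. If $g_i(x)<0$, then $|g_i(x)|\le C\sigma^{1/3}$. If $g_i(x)>0$, then (3) gives
$$g_i(x)(u_i-u_i^*)\le f_i(x)\sqrt{u_id}\le C\sqrt{\sigma d}.$$
Hence $d^2\le C(\sigma^{1/3}d+\sqrt{\sigma d}+\sigma)$. Since $\sigma$ is bounded, (8) follows. ∎

Now fix $\bar u\in U^*$ and let $I=\{i:\bar u_i>0\}$. We say that $u$ is *near* $\bar u$ if $|u-\bar u|$ is small and $u_i=0$ for $i\notin I$. In local statements, $u$ and $g$ are restricted to their components in $I$. Thus $g=0$ on $X^*$.

Put $A=\nabla g(x^*)$ and $N=\ker A$. Let $\pi$ be the orthogonal projection of $u$ onto $\bar u+N$, and put
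$$h=u-\pi\in N^\perp,\qquad e=|h|.$$
For $u$ near $\bar u$, the vector $\pi$ is positive and $\nabla_xH(x^*,\pi)=0$. Hence $\pi\in U^*$.

**Lemma 3.** *The following hold uniformly for $u$ near $\bar u$.*

*(i) $H(z,\pi)-f^*\ge\frac12(H(z,\bar u)-f^*)$ for all $z$, and $\nabla g=A$ on $X^*$.*

*(ii) If $(x,u)$ is admissible, then $ce^2\le\sigma(x,u)\le Ce^2$ and $|\nabla g(x)-A|\le Ce$. Moreover, $\operatorname{dist}(x,X^*)\to0$ as $u\to\bar u$.*

*(iii) For all $\bar x\in X^*$, the nonzero eigenvalues of $\bar M=\nabla_x^2H(\bar x,\pi)$ are at least $c$, and the range of $\bar M$ contains that of $A$.*

*Proof.* For a convex function $\varphi$, put $D_\varphi(z)=\varphi(z)-\varphi(x^*)-\nabla\varphi(x^*)^T(z-x^*)$. Then
$$H(z,\pi)-f^*=D_{f_0+P}(z)+\sum_{i\in I}\pi_iD_{-g_i}(z), \tag{9}$$
and every term is nonnegative. A short gradient step on the nonnegative function $D_{-g_i}$ shows that, on bounded sets,
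$$|\nabla g_i(z)-\nabla g_i(x^*)|^2\le CD_{-g_i}(z). \tag{10}$$
Since $\pi\ge\bar u/2$, these formulas prove (i).

(ii) Write $\sigma=\sigma(x,u)$. By Lemma 1, the inequality $\pi\ge\frac34u$, and (5),
$$\tfrac34\sigma\le H(x,\pi)-f^*=H(x,u)-f^*+h^Tg(x)\le\tfrac12\sigma+e|g(x)|.$$
By (3), $|g(x)|\le C\sqrt\sigma$. Therefore $\sigma\le Ce^2$ and $H(x,\pi)-f^*\le Ce^2$. Now (9) and (10) give $|\nabla g(x)-A|\le Ce$, while (i) and Lemma 1 give $\operatorname{dist}(x,X^*)\to0$.

Finally, $|\nabla_xH(x^*,u)|=|Ah|\ge ce$. So (7) with $u^*=\pi$ gives $ce^2\le Ce\sqrt\sigma+\sigma/2$, whence $\sigma\ge ce^2$.

(iii) Write $M(\bar x)=\nabla_x^2H(\bar x,\bar u)$. Let $x^\circ$ lie in the relative interior of $X^*$, and let $\bar x\in X^*$. Then $x^\circ=t\bar x+(1-t)x'$ for some $x'\in X^*$ and $t\in(0,1]$. Convexity gives
$$H(x^\circ+tw,\bar u)-f^*\le t\big(H(\bar x+w,\bar u)-f^*\big).$$
Letting $w\to0$ yields $tM(x^\circ)\preceq M(\bar x)$, so $\ker M(\bar x)\subset\ker M(x^\circ)$.

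The kernel is therefore constant on the relative interior. By continuity, the reverse inclusion holds at every $\bar x\in X^*$, so the kernel is constant on $X^*$. Compactness now bounds the nonzero eigenvalues of $M(\bar x)$ from below. By (9), $\frac12M(\bar x)\preceq\bar M\preceq2M(\bar x)$, so the same holds for $\bar M$.

Lastly, $-\nabla^2g_i(\bar x)\succeq-k\psi''(0)\nabla g_i(\bar x)\nabla g_i(\bar x)^T$ for $i\in I$. Hence $\bar M\succeq cAA^T$, which proves the assertion about ranges. ∎

## 3. The Second-Order Multiplier Iteration

Let $(x,u)$ satisfy $\sigma=\sigma(x,u)>0$, and put $\rho=\sigma^{1/6}$. For a positive semidefinite matrix $S$, define $S^\sharp$ by inverting the eigenvalues that are at least $\rho$ and replacing the others by zero. On an index set $I$, the iteration is
$$u^+=u-B^\sharp g(x),\qquad B=\nabla g(x)^T\big[\nabla_x^2H(x,u)\big]^\sharp\nabla g(x). \tag{11}$$
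The components outside $I$ remain zero. With ordinary inverses, (11) is the Newton multiplier iteration of [8].

**Proposition 4.** *Let $u$ be near $\bar u\in U^*$, let $(x,u)$ be admissible with $e>0$, and use (11) on $I=\{i:\bar u_i>0\}$. Put $\delta=e+\operatorname{dist}(x,X^*)$. Then*
$$|u^+-\pi|\le Ce\delta. \tag{12}$$
*If (G$_p$) holds at $\bar u$, then also $\delta\le Ce^{\kappa(p)-1}$.*

*Proof.* By Lemma 3, $\delta$ is small and $ce^{1/3}\le\rho\le Ce^{1/3}$. Let $\bar x$ be the point of $X^*$ nearest to $x$. Put
$$\bar M=\nabla_x^2H(\bar x,\pi),\qquad W=\bar M^\dagger A,\qquad \bar B=A^TW=W^T\bar MW,$$
where $\dagger$ denotes the pseudoinverse. Lemma 3(iii) gives $\bar MW=A$ and $|W|\le C$. Since $|A\xi|^2\le|\bar M|\,\xi^T\bar B\xi$, the matrix $\bar B$ has kernel $N$, and its nonzero eigenvalues are at least $c$.

*Step 1: a quadratic minorant.* For $|\xi|\le2e$, let $z_\xi=\bar x+W\xi$. The Hessians are Lipschitz and $\bar MW\xi=A\xi$, so
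$$H(z_\xi,\pi+\xi)=f^*-\tfrac12\xi^T\bar B\xi+O(e^3),\qquad \nabla_xH(z_\xi,\pi+\xi)=O(e^2).$$
The function $H(\cdot,\pi+\xi)$ is convex. Hence, for $|z-\bar x|=O(\delta)$,
$$H(z,\pi+\xi)\ge f^*-\tfrac12\xi^T\bar B\xi-Ce^2\delta. \tag{13}$$
By (4), $|\nabla_xH(x,u)|\le Ce^2$. Comparing $x$ with $z_h$ by convexity gives
$$H(x,u)\le f^*-\tfrac12h^T\bar Bh+Ce^2\delta. \tag{14}$$

*Step 2: a lower bound for $B$.* Put $M=\nabla_x^2H(x,u)$ and $J=\nabla g(x)$. Then $M=\bar M+O(\delta)$ and $J=MW+E$ with $|E|\le C\delta$.

By the spectral gap of $\bar M$, every eigenvalue of $M$ below $\rho$ is $O(\delta)$. Thus $MM^\sharp M=M+O(\delta)$. Also $MM^\sharp$ is an orthogonal projector. Expanding $B=(MW+E)^TM^\sharp(MW+E)$, we obtain
$$B=\bar B+E^TM^\sharp E+O(\delta)\succeq\bar B-C\delta\,\mathrm{Id}. \tag{15}$$

*Step 3: comparison of the two models.* For $|\zeta|=e$, let $w=M^\sharp J\zeta$. Then
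$$|w|\le Ce(1+\delta/\rho)\le C(e+e^{2/3}\delta). \tag{16}$$
In particular, $|w|\le C\delta$ and $|w|^3+e|w|^2\le Ce^2\delta$. Moreover, $w^TMw=\zeta^TJ^Tw=\zeta^TB\zeta$. Taylor expansion at $x$ and (14) give
$$H(x+w,u+\zeta)\le f^*-\tfrac12h^T\bar Bh-\zeta^Tg(x)-\tfrac12\zeta^TB\zeta+Ce^2\delta. \tag{17}$$
Compare this with (13) for $\xi=h+\zeta$. The result is
$$\zeta^T(g(x)-\bar Bh)+\tfrac12\zeta^T(B-\bar B)\zeta\le Ce^2\delta\qquad(|\zeta|=e).$$
Using both signs of $\zeta$ together with (15), we conclude that
$$|B-\bar B|\le C\delta,\qquad |g(x)-\bar Bh|\le Ce\delta. \tag{18}$$

*Step 4: the Newton step.* For a unit vector $\xi\in N$, Lemma 3(ii) gives $|J\xi|\le Ce$. Hence $\xi^TB\xi\le Ce^2/\rho\le Ce^{5/3}$. By the minimax principle, $B$ has $\dim N$ eigenvalues of size $O(e^{5/3})$, and these are below $\rho$. By (18), its other eigenvalues are at least $c$. Therefore
$$|B^\sharp|\le C,\qquad |(\mathrm{Id}-B^\sharp B)B|\le Ce^{5/3}.$$
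Write $h=\bar B\xi$ with $|\xi|\le Ce$, so that $h=B\xi+O(e\delta)$. Then
$$u^+-\pi=(\mathrm{Id}-B^\sharp B)h-B^\sharp(g(x)-Bh)=O(e\delta).$$
This proves (12).

*Step 5: the primal distance.* Take $\zeta=-h$ in (17). By (18), $H(x+w,\pi)-f^*\le Ce^2\delta$. Lemma 3(i) and (G$_p$) give $\operatorname{dist}(x+w,X^*)^p\le Ce^2\delta$. With (16), this yields
$$\delta\le Ce+Ce^{2/3}\delta+C(e^2\delta)^{1/p}.$$
The middle term can be absorbed on the left. Thus $\delta\le C(e+e^{2/(p-1)})\le Ce^{\kappa(p)-1}$. ∎

We now add the safeguard. Choose positive numbers $\eta_l\to0$. To *solve at $u$* means to find $x$ satisfying (4) with $\eta=\eta_l$, where $l$ counts all solves so far. If a solve gives $\sigma=0$, the algorithm stops with a Kuhn–Tucker pair.

**Algorithm**

*Step 1.* Choose any $k>0$ and $v^0\ge0$. Set $j=0$.

*Step 2.* Solve at $v^j$, obtaining $z^j$ and $\tau_j=\sigma(z^j,v^j)$. Put $I=\{i:v_i^j>\tau_j^{1/4}\}$. Let $u^0$ agree with $v^j$ on $I$ and vanish elsewhere.

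*Step 3.* Solve at $u^0$, obtaining $x^0$ and $\sigma_0=\sigma(x^0,u^0)$. If $u_i^0\le5\sigma_0^{1/3}$ for some $i\in I$, go to Step 5. Otherwise set $s=0$.

*Step 4.* Compute $u^{s+1}$ from $(x^s,u^s)$ by (11). If $|u^{s+1}-u^s|>\sigma_s^{1/3}$, go to Step 5. Otherwise solve at $u^{s+1}$, obtaining $x^{s+1}$ and $\sigma_{s+1}$. If $\sigma_{s+1}>\sigma_s/2$, go to Step 5. Otherwise increase $s$ by one and repeat Step 4.

*Step 5.* Put
$$v^{j+1}=\max\Big\{0,\ v^j-\frac{\tau_jf(z^j)}{2|f(z^j)|^2}\Big\}$$
componentwise. Increase $j$ by one and return to Step 2.

Step 5 is well defined because $\tau_j>0$ implies $f(z^j)\ne0$. We call Steps 3 and 4 a *run*. Since $\sum_{s\ge0}2^{-s/3}<5$, the components in $I$ stay bounded away from zero during a run.

**Theorem 5.** *Assume (a)–(c) and (H1)–(H3). For every $k>0$ and $v^0\ge0$, either the algorithm stops with a Kuhn–Tucker pair, or it eventually remains in one run. In the latter case $u^s$ converges Q-superlinearly to some $\bar u\in U^*$, and $\operatorname{dist}(x^s,X^*)\to0$. If (G$_p$) holds at $\bar u$, then for large $s$*
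$$|u^{s+1}-\bar u|\le C|u^s-\bar u|^{\kappa(p)},\qquad \operatorname{dist}(x^s,X^*)\le C|u^s-\bar u|^{\kappa(p)-1}.$$

*Proof.* Suppose the algorithm does not stop. All but finitely many solves produce admissible pairs.

We first show that a run is never abandoned if it starts sufficiently near some $\bar u\in U^*$, with $I=\{i:\bar u_i>0\}$, and its solves are admissible. The test in Step 3 is passed because $\sigma_0\le Ce_0^2$. By Lemma 3 and (12), on a sufficiently small neighborhood we have $e_{s+1}\le|u^{s+1}-\pi^s|\le\theta e_s$, where $\theta\le1/2$ is as small as we please. Since $\sigma_s$ is comparable to $e_s^2$, it follows that
$$\sigma_{s+1}\le\sigma_s/2,\qquad |u^{s+1}-u^s|\le2e_s\le\sigma_s^{1/3}.$$
The total displacement is at most $4e_0$. So the iterates stay in the neighborhood, and the claim follows by induction.

Now suppose that every run is abandoned. For large $j$ and all $u^*\in U^*$, inequality (6) gives
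$$|v^{j+1}-u^*|^2\le|v^j-u^*|^2-\frac{\tau_j^2}{4|f(z^j)|^2}.$$
Thus $v^j$ and $z^j$ are bounded, and $\tau_j\to0$. By (8), the cluster points of $v^j$ lie in $U^*$. The distance to each multiplier is eventually nonincreasing, so $v^j$ converges to some $\bar u\in U^*$, and
$$|v^j-\bar u|\le2\operatorname{dist}(v^j,U^*)\le C\tau_j^{1/3}.$$
For large $j$, Step 2 therefore selects $I=\{i:\bar u_i>0\}$, and the starting points of the runs tend to $\bar u$. This contradicts the preceding paragraph.

Hence some run is infinite. Its steps are summable, so $u^s$ tends to a vector $\bar u$ whose positive components are exactly those in $I$. Since $\sigma_s\to0$, inequality (8) gives $\bar u\in U^*$. Lemma 3 and Proposition 4 apply at this point. For large $s$ we have $e_{s+1}\le e_s/2$, and
$$|u^{s+1}-\bar u|\le\sum_{t>s}2e_t\le4e_{s+1}\le Ce_s\delta_s.$$
Here $e_s\le|u^s-\bar u|$ and $\delta_s\to0$. Under (G$_p$) we also have $\delta_s\le Ce_s^{\kappa(p)-1}$. All the assertions follow. ∎

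**Corollary 6.** *Under the assumptions of Theorem 5, an infinite run has the following Q-orders.*

*(i) Order two, if the usual second-order sufficient condition on the critical cone holds at a solution with the multiplier $\bar u$.*

*(ii) Order $\kappa(d)$, if the constraints are affine and $f_0$ is a convex polynomial of degree at most $d$, where $d\ge2$.*

*(iii) Some order greater than one, if all $f_i$ are real analytic.*

*Proof.* (i) Here $X^*=\{x^*\}$. If (G$_3$) failed, its left side would be $o(t_j^3)$ at points $x^*+t_jw_j$ with $t_j\downarrow0$, $|w_j|=1$, and $w_j\to w$. Then $w$ would lie in the critical cone and satisfy $w^T\nabla_x^2L(x^*,\bar u)w=0$. This contradicts the assumption.

(ii) The function $\varphi=L(\cdot,\bar u)-f^*+\sum_{i\in I}f_i^2$ is a nonnegative convex polynomial of degree at most $d$. Its zero set is an affine subspace $S$, and $\varphi$ is invariant under translations along $S$.

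For a unit vector $w$ normal to $S$, the polynomial $t\mapsto\varphi(x^*+tw)$ is nondecreasing for $t\ge0$. Equivalence of norms on polynomials of degree at most $d$ gives $\varphi(x^*+tw)\ge ct^d\varphi(x^*+w)\ge ct^d$ for $0\le t\le1$; compare [18]. Since $X^*$ is the feasible part of $S$, Hoffman's bound gives (G$_p$) with $p=\max\{d,3\}$. For this $p$ we have $\kappa(p)=\kappa(d)$.

(iii) The left side of (G$_p$) is continuous and subanalytic, and it vanishes exactly on $X^*$. By the Łojasiewicz inequality [19], such a function dominates a multiple of some power of the distance to its zero set on compact sets. ∎

## 4. Optimality of the Order

Fix $p\ge2$, a function $\psi$ satisfying (H1)–(H3), a number $\bar k>0$, and an integer $\nu\ge0$. If $p<3$, take $\nu=0$.

A *multiplier rule* is a deterministic procedure of the following kind. At iteration $s$ it first requests the germs of the data at up to $\nu$ points, chosen adaptively. It then selects $u^s\ge0$ and $k_s\in(0,\bar k]$. It receives a minimizer of (1) for these parameters, together with the germs of the data there. A germ is the restriction to an arbitrarily small neighborhood, so it determines all derivatives that exist. Memory and computation are unrestricted. Our algorithm with exact minimizations is such a rule.

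The hard problems have two variables $(x,y)$, the constraint $x\ge0$, and the objective
$$f_0(x,y)=\max_{\lambda\in\mathbb R}\{\lambda x+G(\lambda,y)\}. \tag{19}$$
Call $G$ *regular* if it is $C^2$ with locally Lipschitz Hessian, $-3/2\le G_{\lambda\lambda}\le-1/2$, and $G(\lambda,\cdot)$ is strictly convex for each $\lambda$.

For regular $G$, the maximizer $\lambda$ in (19) is determined by $x=-G_\lambda(\lambda,y)$. We call $(\lambda,y)$ the *dual point* of $(x,y)$. The function $f_0$ is strictly convex, and $\nabla f_0=(\lambda,G_y)$. By the implicit function theorem, $f_0$ satisfies (a). Its germ at $(x,y)$ depends only on the germ of $G$ at the dual point.

If $\nabla G(\lambda^*,y^*)=0$ and $\lambda^*>0$, then $(0,y^*)$ is the unique solution and $\lambda^*$ is its unique multiplier. In this case
$$L((x,y),\lambda^*)-f^*\ge G(\lambda^*,y)-G(\lambda^*,y^*). \tag{20}$$

We construct a model function. Put $\bar p=\max\{p,3\}$, so that $\kappa:=\kappa(p)=(\bar p+1)/(\bar p-1)$. Let $b(y)=|y|^p$ if $p\ge3$, and $b(y)=y^2$ if $p<3$. For $r=\sqrt{q^2+y^2}\le1/10$, define
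$$\Phi(q,y)=q^2\Big(\int_0^r\frac{dt}{\log(1/t)}-y\Big).$$
Direct differentiation gives, for $r>0$,
$$|D^i\Phi|\le Cr^{3-i}\quad(0\le i\le3),\qquad |\Phi_q|+|\Phi_{qy}|\le C|q|,$$
$$-\tfrac32q^2\le\Phi_y\le-\tfrac12q^2,\qquad \frac{q^2y^2}{r^3\log^2(1/r)}\le\Phi_{yy}\le\frac{Cq^2}{r}. \tag{21}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$, and supported in $(-1,1)$. Set
$$\Gamma(q,y)=-\tfrac12q^2+b(y)+\varepsilon_0\chi(20q)\chi(20y)\Phi(q,y).$$
For a small fixed $\varepsilon_0>0$, the function $\Gamma$ is regular. Indeed, the last term is convex in $y$ except where $\chi(20y)$ varies, and $b''$ is bounded below there. Also $\nabla\Gamma(0,0)=0$.

We say that $G$ is *centered* at $a=(a_1,a_2)$ with radius $\ell$ if $G=\Gamma(\cdot-a)$ on the closed square $Q=a+[-\ell,\ell]^2$. A *move* replaces $G$ by
$$G^+=(1-\omega)G+\omega\,\Gamma(\cdot-a^+),\qquad \omega=\chi\Big(\frac{\lambda-a_1}{\ell}\Big)\chi\Big(\frac{y-a_2}{\ell}\Big).$$
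With $\Lambda=\log(1/\ell)$, there are two kinds of move:

(M1) $a^+=a\pm(\gamma,0)$, where $\gamma=\ell^{(\bar p+1)/2}\Lambda^{-2}$. The new radius is $\ell_+=(\gamma/\Lambda)^{2/(\bar p-1)}$.

(M2) For $p\ge3$ only, $a^+=a\pm(0,\ell\Lambda^{-3})$. The new radius is $\ell_+=\ell\Lambda^{-4}$.

**Lemma 7.** *Let $G$ be regular and centered at $a$, with radius $\ell$ below a constant depending only on $p$. After either move, $G^+$ is regular, agrees with $G$ outside $Q$, and is centered at $a^+$ with radius $\ell_+$. The new square $Q^+$ lies in $a+[-\ell/2,\ell/2]^2$. The Hessian of $G^+$ has a Lipschitz constant on $Q$ that depends only on $p$. Finally,*
$$G^+_{yy}(\lambda,y)\ge c\,b''(y-a_2^+)\qquad\text{for }(\lambda,y)\in Q,\ |\lambda-a_1|\le\ell/2. \tag{22}$$

*Proof.* The statements about the squares follow from $|a^+-a|+\ell_+=o(\ell)$. Use coordinates $(q,y)$ with origin $a$, and put $\Delta=\Gamma(\cdot-a^+)-\Gamma$. On $Q$ we have $G^+=\Gamma+\omega\Delta$.

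For (M1), the term $b$ cancels in $\Delta$, and $\gamma\le\ell^2$. For (M2), the term $-q^2/2$ cancels, and $p\ge3$. In both cases (21) gives $|D^i\Delta|\le C\ell^{3-i}$ almost everywhere on $Q$, for $0\le i\le3$. The same bounds hold for $\omega\Delta$. This proves the Lipschitz estimate and shows that $G^+_{\lambda\lambda}=-1+O(\ell)$ on $Q$.

For convexity, write $G^+_{yy}=T+T'$, where
$$T=(1-\omega)\Gamma_{yy}+\omega\,\Gamma_{yy}(\cdot-a^+),\qquad T'=2\omega_y\Delta_y+\omega_{yy}\Delta.$$
The term $T$ is nonnegative, and it is positive except for at most two values of $y$. The term $T'$ vanishes unless $\ell/2\le|y|\le\ell$. In that range, with $\mu=\min\{|q|,|q-a_1^+|\}$, (21) gives
$$T\ge c\Big(b''(\ell)+\frac{\mu^2}{\ell\Lambda^2}\Big)\ge c\Big(\ell^{\bar p-2}+\frac{\mu^2}{\ell\Lambda^2}\Big).$$

For (M1), we have $|\Delta|+|\Delta_y|\le C\gamma(\mu+\gamma)$. By the arithmetic–geometric mean inequality,
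$$|T'|\le C\Big(\frac{\ell^{(\bar p-3)/2}\mu}{\Lambda^2}+\ell^{\bar p-1}\Big)\le\frac{CT}{\Lambda}.$$
For (M2), we have $|\Delta|+\ell|\Delta_y|\le C\ell\Lambda^{-3}(\ell^{p-1}+q^2)$ and $\mu=|q|$. Hence
$$|T'|\le C\Lambda^{-3}\big(\ell^{p-2}+q^2/\ell\big)\le\frac{CT}{\Lambda}.$$
For small $\ell$ it follows that $G^+_{yy}\ge T/2$. This proves strict convexity in $y$, and it proves (22) when $|y|\ge\ell/2$. When $|q|,|y|\le\ell/2$, we have $G^+=\Gamma(\cdot-a^+)$, and (22) is immediate. ∎

**Theorem 8.** *Let $p,\psi,\bar k,\nu$ be as above. For every multiplier rule there is a problem with two variables and one linear constraint that satisfies (a)–(c) and (G$_p$), has a unique solution and a unique multiplier $u^*>0$, and on which*
$$|u^s-u^*|\ge\exp\big(-C\kappa(p)^s\big)\qquad\text{for all }s\ge0. \tag{23}$$
*Consequently, no multiplier rule has Q-order or R-order greater than $\kappa(p)$ on this class.*

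*Proof.* Start with $G=\Gamma(\lambda-1,y)$, centered at $(1,0)$ with a sufficiently small radius. Before answering each request, we make one move and then answer using $G^+$.

We maintain the property that every point whose germ has been revealed has its dual point outside the current square. Later moves then preserve all revealed germs. By strict convexity, they also preserve all revealed minimizers.

If the rule requests the germ at $(x,y)$, make the move (M2), choosing the sign so that $|y-a_2^+|\ge\ell\Lambda^{-3}>\ell_+$. The dual point then lies outside $Q^+$.

If the rule selects $(u,k)$, make the move (M1), choosing the sign so that
$$|u-a_1^+|\ge\gamma. \tag{24}$$
Let $(x,y)$ minimize (1) for $G^+$, and let $(\lambda,y)$ be its dual point. Stationarity gives
$$G_y^+(\lambda,y)=0,\qquad \lambda=u\psi'(kx)+3\max\{0,-x\}^2. \tag{25}$$
Suppose that $(\lambda,y)\in Q^+$, and put $q=\lambda-a_1^+$. If $p\ge3$, the first equation and (21) give $q^2\le C\ell_+^{p-1}$. If $p<3$, then $|q|\le\ell_+$. In either case,
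$$|q|\le C\ell_+^{(\bar p-1)/2}=C\gamma/\Lambda.$$
Moreover, $|x|=|G^+_\lambda|\le C|q|$. Since $\lambda$ is close to one and $k\le\bar k$, the second equation in (25) gives $|u-a_1^+|\le C\gamma/\Lambda$. This contradicts (24) when the initial radius is small. Thus the dual point lies outside $Q^+$, as required.

The squares shrink to a point $(u^*,y^*)$ with $u^*>0$. Near every other point, the functions constructed are eventually constant. Their Hessians are uniformly Lipschitz on the first square. By the Arzelà–Ascoli theorem, they converge in $C^2$ to a function $G^\infty$ with locally Lipschitz Hessian. This function is consistent with all the answers, and $\nabla G^\infty(u^*,y^*)=0$.

To verify growth, let $y\ne y^*$ be close to $y^*$, and let $Q$ be the last square containing $(u^*,y)$. Then $|y-a_2^+|>\ell_+\ge|y^*-a_2^+|$, so $|y-y^*|\le2|y-a_2^+|$. By (22),
$$G^\infty_{yy}(u^*,y)\ge c\,b''(y-y^*).$$
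The same argument gives strict convexity of $G^\infty(u^*,\cdot)$ on the first square. For $\lambda\ne u^*$, the function $G^\infty(\lambda,\cdot)$ is one of those already constructed. Hence $G^\infty$ is regular. Integrating twice and using (20) gives $L((x,y),u^*)-f^*\ge c\,b(y-y^*)$ near the solution. Adding $x^2$ proves (G$_p$).

Finally, let $\gamma_s$ and $\Lambda_s$ be the parameters of the move (M1) at iteration $s$. For a small initial radius, $\gamma_{s+1}\le\gamma_s/4$. So the later moves shift the first coordinate of the center by at most $\gamma_s/3$, and (24) gives
$$|u^s-u^*|\ge\gamma_s/2\ge e^{-C\Lambda_s}.$$
A move (M1) replaces $\Lambda$ by $\kappa\Lambda+O(\log\Lambda)$, and a move (M2) replaces it by $\Lambda+4\log\Lambda$. There are at most $\nu$ moves (M2) per iteration, so
$$\Lambda_{s+1}\le\kappa\Lambda_s+C\log\Lambda_s.$$
This first gives $\log\Lambda_s=O(s+1)$. Dividing by $\kappa^{s+1}$ and summing then gives $\Lambda_s\le C\kappa^s$, which proves (23). Convergence of order $\kappa'>\kappa$ would imply $|u^s-u^*|\le\exp(-c\,\kappa''^{\,s})$ for large $s$ and some $\kappa''>\kappa$, contradicting (23). ∎

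The problems in Theorem 8 satisfy strict complementarity and linear independence. Of the three classical regularity assumptions, therefore, only second-order sufficiency affects the optimal order for convex programs with Lipschitz Hessians. It can be weakened to cubic growth without losing order two, and to no higher power.
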